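\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\terms}{\mathsf{terms}}
\newcommand{\ob}{\mathsf{o}}
\newcommand{\sob}{\mathsf{so}}
\newcommand{\CT}{\mathsf{CT}}
\newcommand{\BN}{\mathsf{BN}}
\newcommand{\FOR}{\mathsf{FO}\mbox{-}\mathsf{R}}
\newcommand{\FORAF}{\FOR^{\mathsf{AF}}}

\title{Oblivious and Semi-Oblivious Boundedness:\\ A Short Proof of the Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite set of constant-free existential rules is bounded for the breadth-first oblivious or semi-oblivious chase exactly when it is FO-rewritable and that chase terminates on all instances. In the oblivious case, rewritability of full-atomic queries is enough. We give a short proof of this theorem of Bourhis et al. The proof treats both variants at once, and it uses neither a rewriting procedure nor the bounded derivation depth property. It shows that, for FO-rewritable rules, a bound $k$ on the number of chase steps on a suitable finite family of instances gives the bound $k(k+1)$ on all instances.
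\end{abstract}

\section{Introduction}

We consider conjunctive queries posed to a database in the presence of existential rules. Such a query can be answered by saturating the database with the rules, which is the task of the \emph{chase}, or by compiling the rules into the query. The first method is available when the chase terminates, and the second when the rules are \emph{FO-rewritable}. Both are available when the rules are \emph{bounded}, meaning that a fixed number of breadth-first chase steps saturates every database. Is boundedness the only way to have both?

For datalog, whose chase always terminates, the answer is positive by a theorem of Ajtai and Gurevich~\cite{AG}. Bourhis, Lecl\`ere, Mugnier, Tison, Ulliana and Gallois~\cite[Theorems 14 and 15]{B} extended this answer to finite sets of constant-free existential rules, under the oblivious and the semi-oblivious chase. For the oblivious chase, they also showed that it suffices to assume rewritability of \emph{full-atomic} queries, which consist of one atom whose arguments are all answer variables.

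Their proof, the only one we know of, passes through four statements for each of the two variants. A notion of depth is shown to be preserved by embeddings. This depth is then bounded using Marnette's critical instance~\cite{M}. Next, rewritability is turned into a bound on the number of steps needed for inferences about the initial terms. Finally, the two bounds are combined. The third statement relies on the correspondence between chase steps and breadth-first rewriting with aggregated piece-unifiers~\cite{K}, or alternatively on the equivalence between FO-rewritability and the bounded derivation depth property~\cite{G}. The same results supply the converse implication.

Our contribution is a proof of the whole characterization that needs neither result. From rewritability we retain only that a certain answer depends on a bounded number of atoms. There are finitely many instances of that size up to renaming, so \emph{termination itself} bounds the number of steps needed to derive the answer. All comparisons between chases are made by one lemma on embeddings, and the two variants are handled by the same induction. The argument also gives a quantitative statement (Theorem~\ref{thm-small}). Suppose that certain answers to the rule bodies depend on at most $m$ atoms, and that the chase stops within $k$ steps on the critical instance and on all instances with at most $m$ atoms. Then it stops within $k(k+1)$ steps on every instance.

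Several ingredients are borrowed. From~\cite{B} we keep the plan of bounding the depth of terms and restarting the chase once for each level, as well as the use of rule bodies as queries. Skolem terms and the collapse onto the critical instance come from~\cite{M}. The description of rewritability by small subinstances is well known: see~\cite{BBLP} for guarded rules, and Observations 25 and 27 of Ostropolski-Nalewaja, Marcinkowski, Carral and Rudolph~\cite{O}. The latter paper also notes that Skolemizing over all body variables gives the oblivious chase, and its Exercise~14 states that under rewritable rules an atom follows its terms with constant delay. Counting the ancestors of an atom, as we do for the converse implication, is the method of Delivorias et al.~\cite{D}. We prove everything we use, except for two standard facts recalled in Section~\ref{sec-classes}, which \cite{B} also takes as background.

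\section{Preliminary Definitions}

We fix a finite set of predicates and infinite supplies of constants and variables.\footnote{The vocabulary in \cite{B} is declared with finitely many constants, but the proofs there rename arbitrarily many variables into fresh constants. We make this supply explicit.} An \emph{instance} is a finite set of atoms over constants and variables. The \emph{critical instance} $I_a$ contains the atom $p(a,\dots,a)$ for each predicate $p$, where $a$ is a fixed constant. For a set of atoms $J$, we write $\terms(J)$ for the set of arguments of its atoms. An \emph{embedding} of $J$ into a set of atoms $K$ is a map $g$ on $\terms(J)$ with $g(J)\subseteq K$. It need not be injective, and it may move constants.

A \emph{conjunctive query} (CQ) $Q$ is a finite set of atoms over constants and variables, with a tuple of its variables chosen as answer variables. We write $Q(J)$ for the set of images of this tuple under the embeddings of $Q$ into $J$ that fix the constants of $Q$.

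An \emph{existential rule} $\sigma$ has the form $B\rightarrow\exists\bar z\,H$, where the body $B$ and the head $H$ are finite sets of atoms over variables, and $\bar z$ lists the variables of $H$ that are not in $B$. The other variables of $H$ form the \emph{frontier}. Throughout, $\Sigma$ is a finite set of such rules, and $\star\in\{\ob,\sob\}$ selects the oblivious or the semi-oblivious chase. The variants differ only in the following definition.

\begin{definition}
The \emph{key} of a rule $\sigma$ is the tuple of all its body variables if $\star=\ob$, and the tuple of its frontier variables if $\star=\sob$. The \emph{body query} $Q_\sigma$ is the body of $\sigma$ with the key as its tuple of answer variables.
\end{definition}

To each rule $\sigma$ and existential variable $z$ of $\sigma$ we attach a function symbol $z_\sigma$. A \emph{term} is a constant, a variable, or a \emph{null} $z_\sigma(\bar t)$, where $\bar t$ is a tuple of terms of the same length as the key of $\sigma$. Instances contain no nulls. We write $H_\sigma(\bar t)$ for the head of $\sigma$ with the key replaced by $\bar t$ and each existential variable $z$ replaced by $z_\sigma(\bar t)$.

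\begin{definition}
One step of the \emph{breadth-first $\star$-chase} takes a set of atoms $J$ to
\[
T(J)\;=\;J\;\cup\;\bigcup\,\{\,H_\sigma(\bar t)\mid \sigma\in\Sigma,\ \bar t\in Q_\sigma(J)\,\}.
\]
We put $T^\infty(J)=\bigcup_{n\geq 0}T^n(J)$. The chase \emph{stops within $k$ steps} on an instance $I$ if $T^\infty(I)=T^k(I)$.
\end{definition}

These are the two chases of~\cite{B}, with the names of fresh variables written as functional terms. The operator $T$ is monotone and preserves finiteness. Since bodies are finite, $T^\infty(J)$ is a fixpoint of $T$. A null $z_\sigma(\bar t)$ can make its first appearance only through the addition of $H_\sigma(\bar t)$. Hence, for every instance $I$ and every $n\leq\infty$,
\begin{equation}\label{eq-birth}
z_\sigma(\bar t)\in\terms(T^n(I))\quad\Longrightarrow\quad \bar t\in Q_\sigma(T^n(I))\ \text{ and }\ H_\sigma(\bar t)\subseteq T^n(I).
\end{equation}

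The \emph{depth} of a term is its nesting depth. Constants and variables have depth $0$, and $z_\sigma(\bar t)$ has depth one more than the largest depth in $\bar t$, or $1$ if $\bar t$ is empty. A step raises the largest depth by at most one, so the terms of $T^n(I)$ have depth at most $n$.

\subsection{Termination, Boundedness and Rewritability}\label{sec-classes}

We write $\Sigma\in\CT^\star$ if for every instance there is a $k$ such that the $\star$-chase stops within $k$ steps on it. We write $\Sigma\in\BN^\star$, and call $\Sigma$ \emph{bounded}, if one $k$ serves for all instances.

A tuple of constants $\bar a$ is a \emph{certain answer} to a CQ $Q$ on an instance $I$ if $I$ and $\Sigma$ entail $Q$ with $\bar a$ substituted for its answer variables. The first standard fact we use is that, for either variant, the certain answers are exactly the tuples of constants in $Q(T^\infty(I))$~\cite{CGK,M}.

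The query $Q$ is \emph{FO-rewritable} (under $\Sigma$) if some first-order query returns, on every instance, exactly the certain answers to $Q$. The second standard fact is that this query can be taken to be a finite union of CQs (UCQ), in whose members answer variables may be identified with each other or with constants. This follows from Rossman's theorem~\cite{R}: a first-order sentence preserved under homomorphisms between finite structures is equivalent, on finite structures, to an existential-positive one. As in~\cite{B}, we treat the two forms of rewritability as synonyms and work with UCQs. We write $\Sigma\in\FOR$ if all CQs are FO-rewritable, and $\Sigma\in\FORAF$ if all full-atomic queries are.

\section{Carrying the Chase along Embeddings}

Our tool for comparing chases is that an embedding defined on one stage of a chase extends to all later stages.

\begin{lemma}\label{lem-embed}
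Let $J=T^n(I)$ for an instance $I$ and an integer $n\geq 0$, and let $g$ be an embedding of $J$ into a set of atoms $K$. Extend $g$ recursively to the nulls of $T^\infty(J)$ outside $\terms(J)$ by
\[
g(z_\sigma(\bar t))=z_\sigma(g(\bar t)).
\]
Then $g(T^j(J))\subseteq T^j(K)$ for all $j\leq\infty$.
\end{lemma}

\begin{proof}
It suffices to treat finite $j$, by induction. The case $j=0$ is the hypothesis. Assume the inclusion for $j$, and let $\bar t\in Q_\sigma(T^j(J))$. We must show that $g(H_\sigma(\bar t))\subseteq T^{j+1}(K)$.

If $z_\sigma(\bar t)\in\terms(J)$ for some existential variable $z$ of $\sigma$, then $H_\sigma(\bar t)\subseteq J$ by~\eqref{eq-birth}, so its image lies in $K$. Otherwise $g(H_\sigma(\bar t))=H_\sigma(g(\bar t))$. Since $Q_\sigma$ has no constants, the induction hypothesis gives $g(\bar t)\in Q_\sigma(T^j(K))$, so this set lies in $T^{j+1}(K)$.
\end{proof}

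When $n=0$, the extension merely renames the constants and variables inside each term, and therefore preserves depth. This gives the usual bound from the critical instance.

\begin{corollary}\label{cor-depth}
If the chase stops within $k$ steps on $I_a$, then for every instance $I$ the terms of $T^\infty(I)$ have depth at most $k$.
\end{corollary}

\begin{proof}
Sending every term of $I$ to $a$ embeds $I$ into $I_a$. The extension of this map preserves depth and sends $T^\infty(I)$ into $T^\infty(I_a)=T^k(I_a)$.
\end{proof}

\section{The Role of First-Order Rewritability}

We say that a CQ $Q$ has \emph{witnesses of size $m$} if, for every instance $I$, each certain answer to $Q$ on $I$ is a certain answer to $Q$ on some $W\subseteq I$ with $|W|\leq m$. This property makes no mention of chase steps, and it is all we need from rewritability.

\begin{lemma}\label{lem-witness}
A CQ $Q$ is FO-rewritable if and only if it has witnesses of size $m$ for some integer $m$.
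\end{lemma}

\begin{proof}
Take a UCQ rewriting of $Q$ whose members have at most $m$ atoms. A certain answer on $I$ is returned by an embedding of some member into $I$. The rewriting returns the same answer on the image of that member, so this image is a witness.

Conversely, suppose that $Q$ has witnesses of size $m$. Consider the pairs $(W,\bar a)$ where $W$ is an instance with at most $m$ atoms and $\bar a$ is a certain answer to $Q$ on $W$. Read each pair as a CQ with answer tuple $\bar a$, by turning all terms other than the constants of $Q$ into distinct variables. Up to renaming there are finitely many such CQs, and by assumption their union returns every certain answer. If the CQ of $(W,\bar a)$ returns a tuple of constants $\bar b$ on $I$, then some embedding of $W$ into $I$ fixes the constants of $Q$ and sends $\bar a$ to $\bar b$. By Lemma~\ref{lem-embed} it extends to an embedding of $T^\infty(W)$ into $T^\infty(I)$, so $\bar b$ is a certain answer on $I$. The union is thus a rewriting of $Q$.
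\end{proof}

\section{Boundedness: From Small Instances to All Instances}

We can now bound the length of the chase. Suppose that a rule is eventually applied to a tuple whose terms are already present. This application is forced by a few of the current atoms, and on so few atoms the chase is over within $k$ steps. Each level of depth therefore costs at most $k$ steps.

\begin{theorem}\label{thm-small}
Let $\star\in\{\ob,\sob\}$. Suppose that $Q_\sigma$ has witnesses of size $m$ for every $\sigma\in\Sigma$, and that the $\star$-chase stops within $k$ steps on $I_a$ and on every instance with at most $m$ atoms. Then it stops within $k(k+1)$ steps on every instance.
\end{theorem}

\begin{proof}
Fix an instance $I$ and let $C=T^\infty(I)$. We prove by induction on $d\geq0$ that, for all $\sigma\in\Sigma$ and $\bar t\in Q_\sigma(C)$,
\begin{equation}\label{eq-main}
\text{if all terms of $\bar t$ have depth at most $d$, then }H_\sigma(\bar t)\subseteq T^{(d+1)k}(I).
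\end{equation}
By Corollary~\ref{cor-depth}, the case $d=k$ covers every atom added by the chase, which proves the theorem.

Let $\sigma$ and $\bar t$ be as in~\eqref{eq-main}, and put $J=T^{dk}(I)$. Every term of $\bar t$ belongs to $\terms(J)$. This is clear for a term of $I$. For a null $z_\tau(\bar u)$, we have $d\geq 1$, the terms of $\bar u$ have depth at most $d-1$, and $\bar u\in Q_\tau(C)$ by~\eqref{eq-birth}. The induction hypothesis then gives $H_\tau(\bar u)\subseteq J$, and the null is a term of this set.

Rename the terms of $J$ into distinct constants by a map $\rho$, so that $F=\rho(J)$ is an instance, and let $\bar a=\rho(\bar t)$. By Lemma~\ref{lem-embed}, $\rho$ extends to an embedding of $C=T^\infty(J)$ into $T^\infty(F)$. Thus $\bar a$ is a certain answer to $Q_\sigma$ on $F$, and hence on some $W\subseteq F$ with at most $m$ atoms. It follows that
\[
H_\sigma(\bar a)\;\subseteq\;T^\infty(W)\;=\;T^k(W)\;\subseteq\;T^k(F).
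\]
Now apply Lemma~\ref{lem-embed}, with $n=0$, to the inverse renaming from $F$ to $J$. Its extension sends $H_\sigma(\bar a)$ to $H_\sigma(\bar t)$, and sends $T^k(F)$ into $T^k(J)=T^{(d+1)k}(I)$. This proves~\eqref{eq-main}.
\end{proof}

The characterization follows for both variants together.

\begin{theorem}[Bourhis et al.~\cite{B}]\label{thm-main}
For finite sets of constant-free existential rules,
\[
\BN^{\ob}=\FOR\cap\CT^{\ob}=\FORAF\cap\CT^{\ob}
\qquad\text{and}\qquad
\BN^{\sob}=\FOR\cap\CT^{\sob}.
\]
\end{theorem}

\begin{proof}
Let $\Sigma\in\CT^\star$, and suppose that its body queries have witnesses of some size $m$. Up to a bijective renaming of terms, which does not affect the length of the chase, there are finitely many instances with at most $m$ atoms. Termination therefore gives one $k$ that serves for all of them and for $I_a$. By Theorem~\ref{thm-small}, $\Sigma\in\BN^\star$.

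By Lemma~\ref{lem-witness}, such an $m$ exists if $\Sigma\in\FOR$. It also exists if $\star=\ob$ and $\Sigma\in\FORAF$. In that case all variables of $Q_\sigma$ are answer variables, so $Q_\sigma$ is a conjunction of full-atomic queries, and the union of one witness for each of them is a witness for $Q_\sigma$. We have shown that $\FOR\cap\CT^\star\subseteq\BN^\star$ and $\FORAF\cap\CT^{\ob}\subseteq\BN^{\ob}$.

For the reverse inclusions, $\BN^\star\subseteq\CT^\star$ and $\FOR\subseteq\FORAF$ hold by definition, so it remains to show that $\BN^\star\subseteq\FOR$. Let $b\geq1$ bound the number of atoms in a rule body. Each atom added in a step is produced from at most $b$ earlier atoms. By induction on $n$ and monotonicity of $T$, each atom of $T^n(I)$ therefore lies in $T^n(W)$ for some $W\subseteq I$ with $|W|\leq b^n$. If the chase always stops within $k$ steps, a CQ with $q$ atoms thus has witnesses of size $q\,b^k$, and it is FO-rewritable by Lemma~\ref{lem-witness}.
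\end{proof}

The proof locates the difference between the two variants: semi-oblivious body queries may have quantified variables, and so need not split into full-atomic queries. The following example from~\cite{B} shows that this matters.

\begin{example}
Let $\Sigma$ consist of the rule $p(x,y,u)\land p(y,z,v)\rightarrow\exists w\ p(x,z,w)$. Every added atom contains a null, so each full-atomic query is its own rewriting. The semi-oblivious key $(x,z)$ only takes values in the initial instance, so $\Sigma\in\CT^{\sob}$. However, the chase computes the transitive closure of the first two positions of $p$. The body query has no witnesses of bounded size, and $\Sigma\notin\BN^{\sob}$.
\end{example}

\section{Summary and Perspectives}

We have derived the characterization of oblivious and semi-oblivious boundedness from a lemma on embeddings, the description of rewritability by small witnesses, and one induction. Theorem~\ref{thm-small} may be compared with the result of~\cite{D} that stopping within $k$ steps can be checked on the instances with at most $b^{k+1}$ atoms. Our test instances do not depend on $k$. In exchange, we need the body queries to be rewritable, and we obtain the bound $k(k+1)$ instead of $k$.

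The argument does not extend as it stands to the restricted or the core chase. The critical instance already satisfies every constant-free rule, so these chases add nothing to it, and the analogue of Corollary~\ref{cor-depth} fails. For the core chase, the corresponding characterization is the FUS/FES conjecture, which is proved for local rulesets in~\cite{O}. We make no claim about these variants.

\end{document}
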